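# Polynomial-Time Implementation for Independent Learners through Dominance Solvable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer can guide independent learners to an outcome by making it the iterated dominance solution of a game. Abreu and Matsushima showed that such games implement essentially any social choice rule with arbitrarily small incentives. However, incentives of size $\epsilon$ can force $\Omega(1/\epsilon)$ rounds of elimination, and learning in their mechanism can take time exponential in $1/\epsilon$. We show that this delay is avoidable. For every rule on a finite domain with at least three agents, we construct a fixed dominance solvable mechanism that never pays an agent more than $\epsilon$, and in which independent Monte-Carlo learners reach the desired outcome in $\mathrm{poly}(1/\epsilon)$ episodes. With four or more agents the guarantee covers all mean-based learners. A second mechanism gives a polynomial guarantee for all no-swap-regret learners. No such guarantee is possible under external regret alone.

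## 1 Introduction

The paper *Multiagent Reinforcement Learning in Games with an Iterated Dominance Solution*, cited below as [ID], proves that importance weighted Monte-Carlo policy improvement (IW-MCPI) converges in dominance solvable games. It recommends that a principal facing reinforcement learners engineer such a game, since this costs much less than making the desired behavior dominant. It closes by asking how long convergence takes. For a designer these issues are linked: which objectives can be reached both cheaply and quickly?

If time is ignored, almost all of them can. Abreu & Matsushima (1992) split a decision into many small lotteries and settle them one at a time, reusing a single small fine. This produces a long elimination sequence, and Glazer & Rosenthal (1992) doubted that players would follow it. Learners have a concrete difficulty here. At each step they must work off the evidence collected during all earlier steps, so the learning time can be exponential in the length of the sequence (Wu et al., 2022).

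**Our contribution:** We show that *every* social choice rule can be implemented with payments at most $\epsilon$ and learning time polynomial in $1/\epsilon$. The rule need not be monotone, efficient or incentive compatible. The designer does not know the preferences, does not choose the learning algorithms, and never changes the game.

Let the rule take at most $2^d$ values, and let $B$ measure the learners' own error, as defined in Section 2.1.

- Mean-based learners play the iterated dominance solution after $O(\epsilon^{-(6d+9)}B)$ rounds, apart from exploration (Theorem 3.3). This gives a polynomial last-iterate bound for IW-MCPI (Corollary 3.4).
- In a second mechanism, learners with swap regret $B$ miss the desired outcome in $O(\epsilon^{-(5d+2)}B)$ rounds (Theorem 3.7).
- In a simple public project problem, the corresponding count for the Abreu–Matsushima design is $e^{\Omega(1/\epsilon)}B$. Every dominance solvable mechanism for that problem needs $\Omega(1/\epsilon)$ elimination rounds, so the speedup cannot come from shortening the sequence (Section 4).

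### 1.1 Preliminaries

An **environment** has $n\ge3$ agents, a finite outcome set $\mathcal O$, and finite type sets $\Theta_i\subset[0,1]^{\mathcal O}$. A type is a vector of utilities. We assume that no two types of an agent differ by a constant vector, since such types face identical incentives in every mechanism. The **state** $\theta\in\Theta=\prod_i\Theta_i$ stays fixed during learning. A **rule** is any map $f:\Theta\to\mathcal O$, and we put $d=\max\{1,\lceil\log_2|f(\Theta)|\rceil\}$.

For $0<\epsilon<1/2$, an **$\epsilon$-mechanism** consists of finite message sets $M_i$, an outcome map $g:M\to\Delta(\mathcal O)$ on $M=\prod_iM_i$, and payments $\pi_i:M\to[0,\epsilon]$. None of these depends on $\theta$, and the payment cap holds at every profile. In state $\theta$ the payoffs are
$$u_i(m)=\langle\theta_i,g(m)\rangle+\pi_i(m)\in[0,2].$$
A profile is **correct** if it yields $f(\theta)$ with probability at least $1-\epsilon$. The mechanism is **dominance solvable** if, in every state, iterated removal of strictly dominated messages leaves one profile.

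Our messages are lists of answers to **questions**. Equivalently, the mechanism is an episodic Markov game in which an agent observes only which question it is answering and is rewarded at the end. We write $m[q\to a]$ for the profile $m$ with the answer to $q$ replaced by $a$. A mechanism is **separable** if, for fixed $m_{-i}$, the payoff $u_i$ is a sum of terms that each involve only one of $i$'s answers.

Constants in $O(\cdot)$ may depend on the environment and on $f$. They never depend on $\epsilon$, $B$ or the horizon $T$.

## 2 Learning Agents and Engineered Games

### 2.1 Learning Dynamics

The agents play the same mechanism repeatedly, producing a **play** $m^1,\dots,m^T$. Our assumptions concern only this sequence, so the agents may use different algorithms. Let $B\ge1$.

#### 2.1.1 Mean-Based Agents

For a question $q$ put to agent $i$, the **score** of answer $a$ in round $t$ is $S_q^t(a)=\sum_{\tau<t}u_i(m^\tau[q\to a])$. A play is **$B$-mean-based** if, outside at most $B$ *exceptional* rounds,
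$$S_q^t(a)-S_q^t(m_q^t)\le B\qquad\text{for all }q,a.\tag{1}$$
This describes tabular learners with one score per observation and action. The **normal-form version**, a pathwise form of the definition of Braverman et al. (2018), replaces (1) by
$$\sum_{\tau<t}\big[u_i(m_i',m_{-i}^\tau)-u_i(m_i^t,m_{-i}^\tau)\big]\le B\qquad\text{for all }i,m_i'.\tag{2}$$
In a separable mechanism (2) implies (1). Fictitious play satisfies (2) with $B=1$. Section 6 shows that IW-MCPI satisfies (1) with $B$ growing like $T^{2/3}\log T$.

**Lemma 2.1.** *Suppose (1) holds in every round with bound $D\ge1$. Let answer $a$ be played in round $t$, and suppose $a'$ earns at least $\delta\in(0,1]$ more than $a$ in all but $N$ earlier rounds. Then $t\le3(D+N)/\delta$.*

*Proof.* The score difference gives $\delta(t-1-N)-2N\le D$. ∎

#### 2.1.2 No-Swap-Regret Agents

A play has **swap regret at most $B$** if, for every question $q$ of every agent $i$ and every map $\varphi$ on its answers,
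$$\sum_{t\le T}\big[u_i(m^t[q\to\varphi(m_q^t)])-u_i(m^t)\big]\le B.\tag{3}$$
The usual swap regret bound on whole messages implies (3). If a map causes a loss in at most $N$ rounds, then by (3) it gains $\delta$ or more in at most
$$(B+2N)/\delta\tag{4}$$
rounds.

### 2.2 Components Shared by Both Mechanisms

**Reports.** Agent $i$ reports a type $r_i\in\Theta_i$. Let $\tilde r$ denote $r$ minus its average coordinate. With probability $\epsilon$, the mechanism picks a uniformly random agent $i$ and draws the outcome from the lottery $(\mathbf 1+\tilde r_i)/|\mathcal O|$. Agent $i$ is always paid
$$\frac\epsilon n\Big(\frac18-\frac{\|\tilde r_i\|^2}{2|\mathcal O|}\Big)\in\Big[0,\frac\epsilon8\Big].$$
Up to a constant, the report contributes $-\epsilon\|\tilde r_i-\tilde\theta_i\|^2/(2n|\mathcal O|)$ to $u_i$. It will affect $u_i$ in no other way. So the true report beats every other report by $\Omega(\epsilon)$.

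**Echoes.** Agent $i$ also names a type $e_i\in\Theta_{i-1}$, with indices taken cyclically, and is paid $\epsilon/8$ if $e_i=r_{i-1}$. The **view** of agent $i$ is the state whose $i$-th coordinate is $e_{i+1}$ and whose other coordinates are $r_{-i}$. It does not depend on $i$'s own message.

Whenever a payment to $i$ below refers to the state, it is evaluated at $i$'s view. A round is **truthful** if all reports and echoes are true. In such a round every view equals $\theta$.

**The tree.** With probability $1-\epsilon$, the outcome is chosen by walking down a complete binary tree of depth $d$ whose leaf labels cover $f(\Theta)$. Agents 1, 2 and 3, the **voters**, direct the walk. Let $V$ be the set of internal nodes, each with children 0 and 1. Leaves have height 0. A **ballot** $b\in\{0,1\}^V$ selects a child at every node. For each state we fix a **target** ballot $b^*$ whose path from the root ends at $f(\theta)$.

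Reports and echoes cost at most $\epsilon/4$ per agent. The remaining payments will cost at most $\epsilon/2$.

## 3 Convergence in Polynomial Time

### 3.1 The Mean-Based Case

Like Abreu and Matsushima, we divide the decision into slices and correct them in order. A voter who is pivotal on a waiting slice can build up a large score against the target. To prevent this, we pay the voters to agree on *what the majority wants* until the slice's turn comes, even when this is contrary to the designer's goal. Unanimous voters are not pivotal, so they accumulate almost nothing that must later be unlearned. We call this *parking* the slice.

Define the **parking ballot** $b^\circ$ from the leaves upward, by the sophisticated voting rule of Farquharson (1969). At node $v$, consider the two outcomes reached from its children by following $b^\circ$. Let $b^\circ(v)$ be a child whose outcome at least two voters weakly prefer.

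**Mechanism I.** Assume for now that $n\ge4$, and set
$$K=\lceil8/\epsilon\rceil,\qquad\alpha=K^{-2},\qquad\zeta=2^{-d}K^{-3},$$
so that $\zeta|V|\le\alpha/K$. For each **slice** $k=1,\dots,K$, each voter casts a ballot and agent 4 raises or lowers a **flag**. Each ballot and each flag is one question. The walk picks a uniformly random slice and follows the majority of its three ballots at every node. A slice is **done** if all three ballots equal $b^*$.

For each $k$ the payments are as follows.

- Agent 4 receives $\alpha/K$ for lowering flag $k$. It receives $2\alpha$ for raising it, provided all slices before $k$ are done.
- A voter receives $\zeta$ for every node at which its ballot agrees with $b^\circ$.
- If flag $k$ is raised, a voter who casts $b^*$ receives $2\alpha$. It receives a further $1/K$ if $k$ is the first slice on which the other two voters do not both cast $b^*$.

These payments total at most $4/K\le\epsilon/2$ per agent, and the mechanism is separable. Truthful rounds have two properties.

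**(P1)** If flag $k$ is raised and all earlier slices are done, then on slice $k$ the ballot $b^*$ beats every other ballot by at least $\alpha$. Indeed, if the other two voters cast $b^*$, the ballot cannot change the outcome. Otherwise the extra $1/K$ covers any change in the outcome. The parking payment forgone is at most $\alpha$.

**(P2)** If flag $k$ is lowered, a ballot on slice $k$ affects its voter only through the outcome and the parking payment.

In the next two lemmas, every round is truthful and satisfies (1) with bound $D\ge1$. Put $t_0=0$ and
$$s_k=\max\{t_{k-1},\ \text{last round with flag $k$ lowered}\},$$
$$t_k=\max\{s_k,\ \text{last round with slice $k$ not done}\},$$
where a round that does not exist counts as 0.

Early noise might raise a flag, which rewards the target, which in turn rewards the flag. The first lemma shows that this feedback does not compound from one slice to the next.

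**Lemma 3.1.** *Flag $l$ is raised in at most $P=26K^4D$ of the rounds $t\le s_l$.*

*Proof.* Let $Z_k(t)$ be the score of raising flag $k$ minus the score of lowering it. It changes by $2\alpha-\alpha/K\ge\alpha$ when all slices before $k$ are done, and by $-\alpha/K$ otherwise. Hence $Z_1(t)\ge\dots\ge Z_K(t)$. A raised flag has $Z_k(t)\ge-D$, and a lowered flag has $Z_k(t)\le D$.

Call a round $t\le s_l$ a *rise* if all slices before $l$ are done and $Z_l(t)\ge-2D$. Each rise lies in an interval of one of two kinds.

*Case $t\in(t_{k-1},s_k]$ with $k\le l$.* Flag $k$ is lowered in round $s_k$, so $Z_k(s_k)\le D$. Also $Z_k(t)\ge Z_l(t)\ge-2D$, and $Z_k$ grows by at least $\alpha$ per round from $t$ on. Thus $s_k-t\le3D/\alpha$.

*Case $t\in(s_k,t_k]$ with $k<l$.* Some voter casts a ballot $b\ne b^*$ on slice $k$ in round $t_k$, and cast $b^*$ in round $t$. The score of $b^*$ minus that of $b$ is at least $-D$ at $t$ and at most $D$ at $t_k$. By (P1), $t_k-t\le2D/\alpha$.

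There are at most $2K$ intervals, so there are at most $8KD/\alpha$ rises.

Now let $Y(t)=\max\{Z_l(t)+3D/2,\,0\}$. It starts at $3D/2$. Since $2\alpha\le D/2$, up to round $s_l$ it increases only in rises, and by at most $2\alpha$ in each. It decreases by $\alpha/K$ in every other round in which flag $l$ is raised. The number of raised rounds is therefore at most
$$\frac{8KD}{\alpha}+\frac K\alpha\Big(\frac{3D}2+16KD\Big)\le26K^4D.\qquad∎$$

**Lemma 3.2.** *Let $W=(6/\zeta)^{2d}(D+P)$. In every round $t\in(W,s_k]$, all three voters cast $b^\circ$ on slice $k$.*

*Proof.* Put $W_0=0$ and $W_{j+1}=3(D+P+W_j)/\zeta$, so that $W_{2d}\le W$. We consider only rounds up to $s_k$. We show by induction on $j$ that, after round $W_{2j}$, all ballots on slice $k$ agree with $b^\circ$ at all internal nodes of height at most $j$. For $j=0$ there is nothing to prove.

Let $v$ have height $j+1$, and let $i$ be one of two voters who weakly prefer the child $b^\circ(v)$. Take a ballot $b$ with $b(v)\ne b^\circ(v)$, and obtain $b'$ by flipping that coordinate.

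After round $W_{2j}$, the other two voters force the walk to follow $b^\circ$ below $v$. So the flip either leaves the outcome unchanged or moves it to one that $i$ weakly prefers. By (P2), $b'$ beats $b$ by at least $\zeta$ whenever the flag is lowered. By Lemma 3.1 this comparison fails in at most $W_{2j}+P$ rounds. By Lemma 2.1, $b$ is not cast after round $W_{2j+1}$.

From then on the third voter cannot affect the majority at $v$. The same argument shows that it agrees with $b^\circ(v)$ after round $W_{2j+2}$. ∎

**Theorem 3.3.** *For every environment, rule $f$ and $\epsilon$, there is a dominance solvable $\epsilon$-mechanism with the following property. In every state its solution $m^*$ is correct, and every $B$-mean-based play has $m^t=m^*$ in all non-exceptional rounds after round $O(\epsilon^{-(6d+9)}B)$. If $n\ge4$, the mechanism is separable, so this also holds under the normal-form condition (2).*

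*Proof.* First let $n\ge4$ and use Mechanism I.

*Dominance.* Eliminate false reports, then false echoes. Then, for $k=1,\dots,K$, eliminate lowering flag $k$, and use (P1) to eliminate all ballots other than $b^*$ on slice $k$. In each step a message is strictly dominated by the same message with one answer changed. The surviving profile $m^*$ is correct.

*Reduction to truthful rounds.* Deleting a round changes any score difference by at most 2. After we delete the exceptional rounds, (1) holds everywhere with bound $3B$. By Lemma 2.1, reports are true after $O(B/\epsilon)$ rounds and echoes are true after $O(B/\epsilon^2)$ rounds. Delete this initial segment too. The remaining play meets the hypotheses of the two lemmas with $D=O(B/\epsilon^2)$.

*Time per slice.* If $s_k>t_{k-1}$, flag $k$ is lowered in round $s_k$, so
$$D\ge Z_k(s_k)\ge\alpha(s_k-1-t_{k-1})-\alpha t_{k-1}/K.$$

If $t_k>s_k$, some voter casts $b\ne b^*$ on slice $k$ in round $t_k$. During $(W,s_k]$ this voter cannot affect the slice's outcome, by Lemma 3.2. There $b^*$ loses at most $\zeta|V|\le\alpha/K$ per round against $b$. After $s_k$, (P1) applies. Hence
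$$D\ge\alpha(t_k-1-s_k)-\alpha s_k/K-2W.$$

In all cases,
$$s_k\le\Big(1+\frac1K\Big)t_{k-1}+4K^2W,\qquad t_k\le\Big(1+\frac1K\Big)s_k+4K^2W.$$
Since $(1+1/K)^{2K}\le e^2$, we obtain $t_K\le8e^2K^3W=O(K^{6d+7}D)$. Every remaining round after $t_K$ equals $m^*$. Restoring the $O(B/\epsilon^2)$ deleted rounds gives the bound.

*Three agents.* Drop agent 4, and declare flag $k$ raised exactly when all earlier slices are done. The mechanism is no longer separable, but the argument under (1) still applies, for three reasons.

- Switching a ballot to $b^*$ can only raise later flags, which only adds payments. So (P1) and our lower bounds on the score of $b^*$ remain valid.
- If flag $k$ is lowered, all later flags are lowered whatever is cast on slice $k$. So (P2) holds.
- We now have $s_k=t_{k-1}$. A round $t\le s_l$ with flag $l$ raised therefore lies in some $(s_k,t_k]$ with $k<l$ and slice $k$ done. The second case in the proof of Lemma 3.1 bounds the number of such rounds by $2KD/\alpha\le P$.

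The rest is unchanged. ∎

**Corollary 3.4.** *In this mechanism, let every question be answered by its own copy of IW-MCPI, with exploration rate $t^{-1/3}$, trained on the agent's episode reward. There is $T_0=O(\epsilon^{-(18d+31)})$ such that $\Pr[m^T\ne m^*]=O(\epsilon^{-1}T^{-1/3})$ for all $T\ge T_0$.*

*Proof.* There are $O(1/\epsilon)$ questions with $O(1)$ answers each. By Lemma 6.1, with probability at least $1-T^{-1/3}$ the play is $B$-mean-based with $B=O(\epsilon^{-1}T^{2/3}\log(T/\epsilon))$. For $T\ge T_0$, the bound of Theorem 3.3 is less than $T$. Round $T$ involves exploration with probability $O(\epsilon^{-1}T^{-1/3})$. ∎

### 3.2 The No-Swap-Regret Case

Here we replace each vote by a position on a long path. Voters obtain the option they favor only when their positions nearly coincide. On this narrow band, a small payment can have a slope steep enough to push them along the path together.

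Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For an integer $w\ge2$ and $L=w^2$, put
$$H(x,y)=\chi\Big(\frac{(x-y)^2}L\Big)\chi\Big(\frac xL\Big)\chi\Big(\frac yL\Big),\qquad F(x_1,x_2,x_3)=1-\prod_{i<j}\big(1-H(x_i,x_j)\big).$$
The function $F$ is symmetric and satisfies
$$F(0,0,x)=1,\qquad F(L,L,x)=0,\qquad F(L,y,z)\le F(x,y,z).\tag{5}$$

Each voter answers one question per node. For $c\in\{0,1\}$, **track $c$** consists of the answers $[c,0],\dots,[c,L]$. We identify $[c,0]$ with $[1-c,L]$ and call it the **plain vote for $c$**. Plain votes thus lie on both tracks. All other answers are **coded**. The nodes select children independently, by two rules.

1. If all three answers lie on track $c$, at positions $x=(x_1,x_2,x_3)$, select $c$ with probability $F(x)$. For three plain votes this is majority rule on either track, by (5).
2. Otherwise, coded answers from both tracks are present. If the third answer is plain, it decides. If all three are coded, two share a track $c$. Replace the other one by $[c,0]$ and apply rule 1.

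**Lemma 3.5.** *(a) Replacing a coded answer on track $1-c$ by the plain vote for $c$ never lowers the probability of $c$. (b) If the other two answers lie on track $c$, the plain vote for $1-c$ maximizes the probability of $1-c$.*

*Proof.* (a) Count the coded answers on track $c$ among the other two voters. If there are none, all answers lie on track $1-c$, and (5) applies. If there are two, rule 2 already makes this replacement. If there is one, consider the remaining answer. When it is the plain vote for $1-c$, child $c$ had probability 0 before the replacement. In every other case $c$ has probability 1 afterwards.

(b) By (5), the plain vote for $1-c$ does at least as well as any answer on track $c$. Now consider a coded answer on track $1-c$. If both other answers are coded, rule 2 treats it as an answer on track $c$. If one of them is a plain vote for $1-c$, a second such vote yields $1-c$ surely. In the remaining cases the coded answer yields $c$ surely. ∎

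Fix a direction $\sigma\in\{\pm1\}$ and positions $x\in\{0,\dots,L\}^3$. Let $\Delta_iF$ be the change in $F$ when $x_i$ alone is replaced by $x_i+\sigma$. Call voter $i$ **close** if $|x_i-x_j|\le w$ for some $j\ne i$.

**Lemma 3.6.** *There is a constant $C_0\ge1$, depending only on $\chi$, such that:*

*(a) $\Delta_iF=0$ unless $i$ is close.*

*(b) Let $N$ be a set of voters such that each $j\notin N$ either has $x_j=L$, or has $x_j=0$ with $\sigma=-1$. Then $\sum_{i\in N}\Delta_iF\ge-C_0/L$.*

*(c) If each $j\ne i$ has $\sigma(x_j-x_i)\ge0$ or $x_j=L$, then $\Delta_iF\ge-C_0/L$.*

*Proof.* (a) The function $H$ vanishes when its arguments differ by at least $w$.

(b) The first partial derivatives of $H$ are $O(1/w)$, and the second are $O(1/L)$. The first factor of $H$ depends only on $x-y$, so $(\partial_x+\partial_y)H=O(1/L)$. Hence $\sum_i\partial_iF$ and all second derivatives of $F$ are $O(1/L)$. Taylor's theorem gives $\sum_{i=1}^3\Delta_iF=O(1/L)$.

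It remains to bound the omitted terms from above. Note that $F$ is nondecreasing and 1-Lipschitz in each value of $H$. If $x_j=L$, then $\chi((x_j+\sigma)/L)=O(1/L)$, so $\Delta_jF=O(1/L)$. If $x_j=0$ and $\sigma=-1$, the step moves away from both other voters and leaves $\chi(x_j/L)=1$, so $\Delta_jF\le0$.

(c) If $x_j=L$, then $H(x_i,x_j)$ stays 0. Otherwise the step either reduces $|x_i-x_j|$ or changes it from 0 to 1. So each factor of $H(x_i,x_j)$ falls by at most $O(1/L)$. ∎

**Mechanism II.** Set $\lambda=\epsilon/(20\cdot2^d)$ and $w=\lceil C_0/\lambda\rceil$. At node $v$, let $o_0$ and $o_1$ be the outcomes reached from its children by following $b^*$. Choose $c$ so that at least two voters weakly prefer $o_c$ to $o_{1-c}$. Let $J$ be the set of voters who strictly prefer $o_c$. At most one voter, the *dissenter*, strictly prefers $o_{1-c}$.

Define the **progress** $y$ of the answer $[c,x]$ as follows. If $b^*(v)=1-c$, put $y=x$ and $\sigma=1$. Otherwise put $y=L-x$ and $\sigma=-1$. Thus $y=L$ is the plain vote for $b^*(v)$. The payments at $v$ are:

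- An indifferent voter receives $\lambda$ for the plain vote for $b^*(v)$.
- The dissenter receives $\lambda$ for the plain vote for $1-c$.
- A voter $i\in J$ receives nothing off track $c$. On track $c$ it receives
$$\lambda\Big(5+\frac{y_i}L+\sum_j\operatorname{clip}\frac{y_i-y_j}w\Big)\in[\lambda,10\lambda].$$
The sum runs over the other voters on track $c$, and clip truncates to $[-2,2]$.

The total over all nodes is at most $\epsilon/2$. One step of progress raises the payment of $i\in J$ by at least $\lambda/L$. If all voters are on track $c$ and $i$ is close, the step adds a further $\lambda/w\ge C_0/L$.

**Theorem 3.7.** *For every environment, rule $f$ and $\epsilon$, Mechanism II is a dominance solvable $\epsilon$-mechanism with a correct solution in every state. Every play with swap regret at most $B$ has $O(\epsilon^{-(5d+2)}B)$ incorrect rounds.*

*Proof.* Call a round *$j$-good* if it is truthful and every internal node $v$ of height at most $j$ selects $b^*(v)$ surely. Let $N_j$ count the rounds that are not $j$-good. Applying (4) to reports and then to echoes gives $N_0=O(B/\epsilon^2)$. Every $d$-good round is correct, so it suffices to prove
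$$N_{j+1}=O\big(\epsilon^{-5}(N_j+B)\big).\tag{6}$$

Fix a node $v$ of height $j+1$. In a $j$-good round, the part of $u_i$ that depends on the answers at $v$ is
$$\rho\,\omega_i\Pr[v\text{ selects }c]+(\text{payment at }v),\qquad\omega_i=\theta_i(o_c)-\theta_i(o_{1-c}).$$
Here $\rho\in[0,1]$ is the probability that the mechanism reaches $v$. It may vary between rounds, but it is the same for all voters and does not depend on the answers at $v$. We use three swaps.

*First swap.* A voter in $J$ replaces each answer off track $c$ by the plain vote for $c$. An indifferent voter replaces every answer by its paid vote. By Lemma 3.5(a), each actual replacement gains at least $\lambda$ in a $j$-good round. By (4), all but $O((N_j+B)/\lambda)$ rounds are $j$-good and need no such replacement.

*Second swap.* In those rounds, the dissenter gains at least $\lambda$ by replacing any other answer with its paid vote, by Lemma 3.5(b). Call a round *tidy* if it is $j$-good, the voters in $J$ are on track $c$, and the other voters cast their paid votes. By (4), all but $O((N_j+B)/\lambda^2)$ rounds are tidy.

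*Third swap.* Each voter in $J$ advances one step whenever it is on track $c$ with $y_i<L$. In a tidy round, let $N$ be the set of voters who advance. It satisfies the hypothesis of Lemma 3.6(b). Write $\Delta_iu_i$ and $\Delta_i\pi_i$ for the effects of $i$'s unilateral step. Since $0<\omega_i\le1$ for $i\in J$,
$$\sum_{i\in N}\frac{\Delta_iu_i}{\omega_i}\ \ge\ \rho\sum_{i\in N}\Delta_iF+\sum_{i\in N}\Delta_i\pi_i\ \ge\ \frac\lambda L\,|N|.$$
For the last inequality, if no voter in $N$ is close, then all the terms $\Delta_iF$ vanish. If one is close, its extra payment $\lambda/w$ covers the total loss of at most $C_0/L$.

Add the inequalities (3) for this swap, with weights $1/\omega_i$. Each round that is not tidy contributes at least $-O(1)$. So only $O(L(N_j+B)/\lambda^3)$ tidy rounds have $N\ne\emptyset$. In every other tidy round, at least two voters cast the plain vote for $b^*(v)$, and $v$ selects it surely by (5). Since $L=O(\epsilon^{-2})$, summing over $v$ proves (6).

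For dominance solvability, eliminate false reports and echoes, and then treat the nodes from the leaves upward. At each node, the first two swaps are strict dominations when applied in order. Next, suppose all voters in $J$ have progress at least $y<L$. By Lemma 3.6(a) and (c), progress $y+1$ beats progress $y$ by at least $\lambda/L$. Induction on $y$ leaves one answer per voter, and the node then selects $b^*(v)$. ∎

Each question in Mechanism II has $O(\epsilon^{-2})$ answers. Bandit algorithms with expected swap regret $\mathrm{poly}(A)\sqrt T$ on $A$ actions are known (Blum & Mansour, 2007). Our proof combines (3) linearly for maps fixed by $\theta$, so it also holds in expectation. For such learners the expected fraction of incorrect rounds is $\mathrm{poly}(1/\epsilon)/\sqrt T$.

## 4 Analysis of a Public Project Game

A principal can build a project at its own expense. Each agent values building at $1/2$ or $1$, and not building at 0. The principal wants to build exactly when the total value exceeds the cost, which lies strictly between $n/2$ and $n$. The agents always want the project built.

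Let $G(m)$ be the probability of building. A mechanism that works when all values are 1 has a profile $m^0$ with $G(m^0)\ge1-\epsilon$. We study the *low state*, in which all values are $1/2$. There $u_i=G/2+\pi_i$, and the project should not be built.

**Proposition 4.1.** *Consider any $\epsilon$-mechanism with such a profile $m^0$, in the low state.*

*(a) If it is dominance solvable with a correct solution, it needs at least $(1-2\epsilon)/(2n\epsilon)$ rounds of simultaneous elimination.*

*(b) It has a coarse correlated equilibrium that builds with probability at least $1-(2n+1)\epsilon$.*

*Proof.* A unilateral change that benefits the mover lowers $G$ by at most $2\epsilon$.

(a) Start at $m^0$. In each elimination round, replace the removed messages one at a time by surviving messages that dominate them. This lowers $G$ by at most $2n\epsilon$ per round, and it ends with $G\le\epsilon$.

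(b) We use the duality argument of Hart & Schmeidler (1989). Let $X$ be the convex set of distributions on $M$ with $\mathbb E\,G\ge1-(2n+1)\epsilon$. By the minimax theorem, it suffices to find, for any mixed messages $\nu_1,\dots,\nu_n$, a member of $X$ at which no agent $i$ gains by deviating to $\nu_i$. Start at $m^0$. While some agent gains by switching to its $\nu_i$, let it switch. Each agent switches at most once, so the final product distribution lies in $X$. ∎

Repeated sampling from the distribution in (b) gives a play with vanishing average external regret. So no mechanism with small payments implements this rule for all no-regret play.

We now state the **first-deviator mechanism** of Abreu and Matsushima in our notation. It has the reports, echoes and majority slices of Mechanism I, with any number $K$ of slices, but no flags and no parking. Fines are deducted from a fixed allowance. A voter loses $\beta\ge1/K$ if it is off target on the first slice that is not done. It also loses $\xi\ge0$ for each off-target ballot. The payment cap requires $\beta+K\xi\le\epsilon$.

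**Proposition 4.2.** *Let $\epsilon\le1/6$ and let $B$ be a positive integer. In the low state, the first-deviator mechanism has a play of length at least $Be^{1/(24\epsilon)}$ that satisfies (1), (2) and (3), and builds with probability at least $(1-\epsilon)/2$ in every round.*

*Proof.* All reports and echoes are true, and voter 3 is always on target. In phase $k=0,\dots,\lfloor K/2\rfloor$, voters 1 and 2 are on target on exactly the first $k$ slices. This gives the stated building probability. Voter 3 is never pivotal or fined, so its message is optimal in every round.

Put $a=(1-\epsilon)/(2K)-\xi$, so that $1/(4K)\le a\le\beta/2$. For voter 1 or 2 in phase $k$, the advantage of the target on slice $j$ is
$$\xi\quad(j\le k),\qquad\beta-a\quad(j=k+1),\qquad-a\quad(j>k+1).$$

Let phase 0 last $B$ rounds. Let phase $k\ge1$ last $\lceil aT_{k-1}/(\beta-a)\rceil$ rounds, where $T_{k-1}$ is the time elapsed before it. The cumulative advantage on slice $k+1$ is then nonpositive before phase $k$, at most $\beta B$ through the end of that phase, and nonnegative afterwards. This gives (1) and (3).

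For (2), compare a message that is on target on a set $S$ of slices with one that is never on target. Its cumulative gain is at most the sum of the cumulative advantages over $S$, with equality when $S$ is an initial segment. The message played is such a segment, so it is within $\beta B$ of optimal.

Finally, $T_k\ge(1+a/\beta)T_{k-1}$. The total length is therefore at least $B\exp(Ka/(6\beta))\ge Be^{1/(24\epsilon)}$. ∎

## 5 Conclusion

Small incentives can force a long elimination sequence, but they do not force slow learning. Every rule on a finite domain has dominance solvable mechanisms with vanishing payments that the two standard classes of learners solve in polynomial time.

The bounds are polynomial for each fixed environment. Their exponents grow with $d$, and we have not optimized them. Mechanism I has exponentially many whole messages, so bandit learners need to treat its questions separately. We do not give a rate for REINFORCE. Can one mechanism serve both classes of learners? Can the exponent be made independent of $d$? Do the results extend to types that are redrawn in every episode?

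## 6 Appendix: IW-MCPI Is Mean-Based

IW-MCPI [ID, Algorithm 1] keeps an estimated score for each answer, initially zero. In round $t$ it explores uniformly with probability $t^{-1/3}$, and otherwise samples from the softmax of its estimates. It then adds $R/p$ to the estimate of the chosen answer, where $p$ was that answer's probability. The reward $R\in[0,2]$ has conditional mean $u_i(m^t)$. Different copies randomize independently.

**Lemma 6.1.** *Suppose there are $Q$ questions with at most $A$ answers each, and let $\ell=\log(6QAT/\delta)$. With probability at least $1-\delta$, the play is $B$-mean-based with $B=O((Q+A)T^{2/3}\ell)$. The exceptional rounds are those in which some copy explores.*

*Proof.* We use Freedman's (1975) inequality: for martingale differences bounded in absolute value by $c$, with total conditional variance at most $v$, all partial sums lie within $\sqrt{2v\ell}+2c\ell/3$ of zero except with probability $2e^{-\ell}$.

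Fix $q$ and $a$. Given the past and the other current answers, the increment to the estimate of $a$ has mean $u_i(m^t[q\to a])$. Its errors are martingale differences with $c=2AT^{1/3}$ and $v=4AT^{4/3}$. So all estimates stay within $O(AT^{2/3}\ell)$ of the scores, except with probability $2QAe^{-\ell}$.

A softmax draw falls more than $\ell$ below the highest estimate with probability at most $Ae^{-\ell}$, and there are at most $QT$ draws. The number of explorations has mean at most $\frac32QT^{2/3}$. By the same inequality, it is $O(QT^{2/3}+\ell)$ except with probability $2e^{-\ell}$. A union bound finishes the proof. ∎

## 7 Comparison with Existing Results

**Implementation.** Eliciting types by a rare lottery, slicing the decision and reusing one incentive across the slices are all due to Abreu & Matsushima (1992). They obtain their fines from lotteries, whereas we use small payments. Dominance solvability of voting on binary trees goes back to Farquharson (1969) and Moulin (1979). The new elements here are the parking of waiting slices, the two-track vote, and the time bounds.

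Sefton & Yavaş (1996) tested Abreu–Matsushima mechanisms in the laboratory, and Cabrales (1999) studied the convergence and stability of adaptive dynamics in implementation mechanisms. Banerjee et al. (2025) implement Maskin monotone rules exactly in correlated equilibrium, using off-path fines that exceed the utility range. They also report slower convergence for Abreu–Matsushima designs in simulations. Our implementation is approximate, but it covers all rules and caps payments at every profile. Zhang et al. (2024) steer learners in a known game with payments that change over time.

**Learning.** The convergence theorems of [ID] are asymptotic, as is that of Nisan & Zerah (2026), which covers both mean-based and no-internal-regret learners. The rate sketched in the appendix of [ID] adds up the times of the elimination steps. Proposition 4.2 shows that, for mean-based play, these times can instead grow geometrically. Wu et al. (2022) prove exponential lower bounds for dual averaging in a specific family of games, and exhibit a similar obstacle for swap regret. They and Wang et al. (2023) obtain polynomial bounds by designing new learning algorithms. Our results obtain polynomial bounds by designing the game, and hold for entire classes of existing algorithms.
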